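# Overfitting Is Exploration: A Geometric Threshold for the Greedy Algorithm in Smoothed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each arm of a linear contextual bandit has its own parameter, smoothed analyses of the greedy algorithm require a long warm start. The best bound is of order $kp/\sigma^4$ rounds, for $k$ arms, dimension $p$ and perturbation variance $\sigma^2$. We determine when this warm start can be dropped. In high dimension, the error of least squares turns the perturbations into Thompson sampling noise of the right size. This happens once the perturbation norm $\sigma\sqrt p$ exceeds, up to logarithms, the Gaussian width of the set from which the adversary draws contexts. Above this threshold, episodic greedy least squares has regret $\tilde O(\sqrt{kpT})$, and $\tilde O(kp/(\sigma r))$ for parameters of norm $r$. Both rates are optimal among all algorithms up to logarithms. Below the threshold, a short warm start leads to linear regret. The $\tilde O(\sqrt{kpT})$ bound extends to many arms sharing one context. Overfitting is essential: imposing a correct norm constraint can raise the regret from polylogarithmic to linear.

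## 1 Introduction

In a linear contextual bandit, a learner sees contexts $x_1^t,\dots,x_k^t\in\mathbb R^p$ in round $t$ and pulls one arm $i^t$. It then observes the reward $\langle x^t_{i^t},\theta^*_{i^t}\rangle+\omega^t$, where the $\theta_i^*$ are unknown and $\omega^t$ is noise. Its regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_i\langle x_i^t,\theta_i^*\rangle-\langle x^t_{i^t},\theta^*_{i^t}\rangle\Big).
$$
The greedy algorithm always pulls the arm with the largest estimated reward. It fails in the worst case, yet it is competitive on hundreds of real data sets [4].

Several papers explain this by diversity in the contexts. Bastani, Bayati and Khosravi [3] prove logarithmic regret for two arms sharing a diverse i.i.d. context. With more arms, their guarantee holds only with some probability. Kannan et al. [5] introduced the smoothed model $x_i^t=\mu_i^t+g_i^t$, where an adversary picks $\mu_i^t$ in the unit ball and $g_i^t\sim N(0,\sigma^2I)$. If all arms have the same parameter, every pull is informative, and greedy is known to perform well in this and related models [5, 6, 8, 9].

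The multi parameter setting is harder, because an underestimated arm may never be pulled again. Kannan et al. therefore add a warm start, and show on low-dimensional instances that its length must grow with $1/\sigma$ and $1/\min_i\|\theta_i^*\|$. The best upper bound we know is due to Sivakumar, Wu and Banerjee [9]. They use episodic constrained least squares, with a warm start of $\tilde\Theta(kw^2(A)/\sigma^4)$ rounds and subsequent regret $\tilde O(w(A)\sqrt{kT}/\sigma)$. Here $w(A)\le\sqrt p$ is the Gaussian width of the estimator's error set. At their scaling $\sigma^2\approx1/p$, the unstructured warm start takes $kp^3$ rounds, which they note may be prohibitive.

These analyses wait until the estimation error is too small to matter. We show that the error itself can do the exploring. Suppose the adversary picks its means from a set $\mathcal M$, whose Gaussian width is $w(\mathcal M)=E\sup_{\mu\in\mathcal M}\langle\mu,\zeta\rangle$ with $\zeta\sim N(0,I)$. Up to logarithmic factors, the algorithm of [9] *with its constraint removed* needs no long warm start exactly when
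$$
\sigma\sqrt p\ \gtrsim\ w(\mathcal M).\tag{1}
$$
Under (1), and for $p$ at least polylogarithmic,
$$
E\,\mathrm{Reg}(T)=\tilde O\Big(\min\Big\{\sqrt{kpT},\ \sum_{i=1}^k\frac{p}{\sigma\|\theta_i^*\|}\Big\}\Big).
$$
The algorithm starts from $\tilde O(p)$ pulls per arm, about the number needed to define least squares. If $\sigma^2p$ is at least logarithmic, a random initial estimate can replace even these pulls. The results compare with earlier work as follows.

1. Every oblivious adversary satisfies (1) once $\sigma^2\ge\mathrm{polylog}/p$. At this scaling the warm start drops from $kp^3$ rounds to none, and the regret drops from $p\sqrt{kT}$ to $\sqrt{kpT}$. For unit norm parameters the total regret is $\tilde O(kp^{3/2})$. No algorithm does better, up to logarithms (Theorem 3).
2. Fixed means have width zero. So an arbitrarily small perturbation, in polylogarithmically many dimensions, gives greedy regret $\tilde O(\sqrt{kT})$ on the classical $k$-armed bandit. The dependence on $1/\sigma$ is only polylogarithmic.
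3. The threshold is sharp up to logarithms for every symmetric convex $\mathcal M$ (Theorem 4). For the unit ball, this shows that the $kp/\sigma^4$ warm start is necessary against adaptive adversaries.
4. The $\tilde O(\sqrt{kpT})$ bound also holds when all arms share one smoothed context, provided $p\gtrsim k+\sigma^{-2}$ (Theorem 2). No separation between the parameters is assumed.
5. The $\ell_2$-constrained estimator of [9] has linear regret on an i.i.d. instance where unconstrained least squares has polylogarithmic regret (Theorem 5).

Two recent papers are close in spirit. Yi and Oh [12] explore by adding noise to the features, with a scale that the algorithm computes from confidence widths. Li et al. [7] relate the randomness in a regularization procedure to Thompson sampling. In our setting the algorithm adds no noise after initialization and computes no confidence width.

Section 2 outlines the argument. Sections 3 and 4 treat separate and shared contexts, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the appendices.

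**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the unit ball, and $Z^+$ for the pseudoinverse. Throughout, $k,T\ge2$, $\sigma\le 1$ and
$$
L=\log(kpT/\sigma),\qquad \sigma^2L\le1,\qquad \|\theta_i^*\|\le1,\qquad\|\mu_i^t\|\le1 .
$$
The noise is i.i.d. with mean zero, variance one and sub-Gaussian norm at most $\kappa_\omega$. Positive constants $c,C,\dots$ depend only on $\kappa_\omega$, and unnumbered ones may change between lines. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small. In our bounds, $\tilde O$ hides only powers of $L$.

## 2 Overview of Main Technical Results

**Episodic algorithm.** As in [9], each arm has its own episodes of doubling length and is refitted on the last episode only. Rewards from a running episode influence no decision. The design $Z$ of an episode is therefore independent of its noise vector $\omega$, a device that goes back to Auer [2]. The estimation error is $\Delta=Z^+\omega$.

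**Estimation error.** After an episode of length $n$, the error is about $1/(\sigma\sqrt n)$ in each of the $p$ directions. It enters a new prediction in two ways:
$$
\langle\mu+g,\hat\theta\rangle-\langle\mu+g,\theta^*\rangle=\langle\mu,\Delta\rangle+\langle g,\Delta\rangle .
$$
The first term is a persistent bias, which the adversary can make as large as $w(\mathcal M)/(\sigma\sqrt n)$. The second is a Gaussian drawn afresh in every round, with standard deviation $\sigma\|\Delta\|\approx\sqrt{p/n}$. Condition (1) says that the fresh noise dominates the bias. The analysis thus needs a *lower* bound on the estimation error, as well as an upper bound.

**Regret.** Scores with this property behave like those of Thompson sampling. The best arm is overestimated with constant probability, and the noise in an arm's score shrinks only when that arm is pulled. Each pull costs $\tilde O(\sqrt{p/n})$, and these costs sum to $\tilde O(\sqrt{kpT})$.

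**Shared contexts.** With one context and more than two arms, an arm may be selected only on a thin slab, so its design can be nearly singular. We show that the overfitted parts of the estimates stay almost orthogonal. This gives each arm a direction that raises its own score and no other. Using these directions, we prove that an arm's prediction error can be large only where that arm is far from optimal.

## 3 Multi Parameter Regret Analysis

In this section the perturbations $g_i^t$ are independent across arms and rounds.

> **Algorithm 1: Episodic greedy least squares**
>
> 1. Give each arm an empty buffer and episode length $n_0$.
> 2. *Forced start:* pull the arms in turn during the first $kn_0$ rounds. *Random start:* instead draw independent estimates $\hat\theta_i\sim N(0,I/(\sigma^2p))$ and force no pulls.
> 3. In every unforced round, pull $i^t=\arg\max_i\langle x_i^t,\hat\theta_i\rangle$, breaking ties by index.
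> 4. After every pull, add the context and reward to that arm's buffer $(Z,y)$. If the buffer has reached the arm's episode length, set $\hat\theta_{i^t}=Z^+y$, empty the buffer, and double that length.

In Sections 3 and 4 we take $n_0=\lceil C_0pL\rceil$ for a fixed large constant $C_0$. The *size* of an estimate is the number of rows it was fitted on. A random initial estimate is assigned size $n_0$. We write $n_i$ for the size of the current estimate of arm $i$.

Let $\mathcal F_t$ be generated by the adversary's randomness, the initial estimates, the contexts and actions up to round $t$, and the rewards of all episodes completed by then. The mean $\mu_i^t$ is any $\mathcal F_{t-1}$-measurable element of a fixed set $\mathcal M_i\subseteq\mathbb B$. Thus the adversary knows the true parameters and all current estimates. Unlike the adversary in [5, 9], it does not see rewards from running episodes. An oblivious adversary is the case $\mathcal M_i=\{\mu_i^1,\dots,\mu_i^T\}$.

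Fix $\mu_i^0\in\mathcal M_i$, and let $P_i$ project onto the orthogonal complement of $\mathrm{span}\{\theta_i^*,\mu_i^0\}$. Put $v_i^t=\mu_i^t+(I-P_i)g_i^t$. The score of arm $i$ is
$$
\langle x_i^t,\hat\theta_i\rangle=R_i+b_i+s_i\xi_i,\tag{2}
$$
where
$$
R_i=\langle v_i^t,\theta_i^*\rangle,\qquad b_i=\langle v_i^t,\hat\theta_i-\theta_i^*\rangle,\qquad s_i=\sigma\|P_i\hat\theta_i\|,\qquad s_i\xi_i=\langle P_ig_i^t,\hat\theta_i\rangle .
$$
Here $R_i$ is the true expected reward. Given $\mathcal F_{t-1}$ and all the $v_j^t$, each $\xi_i$ is standard normal. Define the gap and margin of arm $i$ by
$$
D_i=\max_jR_j-R_i,\qquad \gamma_i=\big|R_i-\max_{j\ne i}R_j\big| .
$$

The first lemma adapts the saturated arm argument of Agrawal and Goyal [1]. It allows a bias proportional to the gap, and it charges only near ties.

**Lemma 1 (One Round Regret Bound).** *Fix numbers $R_i$, $b_i$ and $s_i>0$ with $|b_i|\le\beta s_i+D_i/2$. Let $\xi_1,\dots,\xi_k$ be standard normal with any joint law, and let $a$ maximize $R_i+b_i+s_i\xi_i$. Then, for some $\lambda\le C_\beta\sqrt L$,*
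$$
E D_a\le C_\beta\,E\big[\lambda s_a\mathbf 1\{\gamma_a\le\lambda s_a\}\big]+e^{-10L}\max_iD_i ,
$$
*where $C_\beta$ depends only on $\beta$.*

Next we control the designs. The *selection region* $K_i^t$ is the set of values of $x_i^t$ for which arm $i$ is pulled, given $\mathcal F_{t-1}$ and the other arms' contexts. A vector $d$ is a *recession direction* of $K$ if $K+\tau d\subseteq K$ for all $\tau\ge0$. Let
$$
\mathcal C_i^t=\{d-d':\ d,d'\in\mathbb B\text{ are recession directions of }K_i^t\}.
$$
For an episode of arm $i$, let $\mathcal C$ be the intersection of the sets $\mathcal C_i^t$ over the rounds that supply its rows. It is convex and symmetric.

**Lemma 2 (Design Matrix Properties).** *Let $p\ge CL$. With probability at least $1-e^{-8L}$, the following holds for every completed episode with $\mathcal C\supseteq e^{-L}\mathbb B$. Its design $Z\in\mathbb R^{n\times p}$ has full column rank, and*
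$$
\|(Z^+)^\top v\|\le\Lambda_n:=\frac{C\sqrt L}{\sigma\sqrt n}\qquad\text{for all }v\in\mathcal C .
$$

Call an unforced round *calibrated* if, for all arms $i$,
$$
c\sqrt{p/n_i}\le s_i\le C\sqrt{pL/n_i},\tag{3}
$$
$$
|b_i|\le\beta s_i+D_i/2,\tag{4}
$$
where $\beta\ge1$ is a constant. The precise form of (1) is
$$
p\ge C_1L^3,\qquad \sigma\sqrt p\ \ge\ \sqrt L\,w(\mathcal M_i)+L\,\mathrm{diam}(\mathcal M_i)\quad\text{for all }i.\tag{5}
$$
Since $\mathrm{diam}(\mathcal M)\le\sqrt{2\pi}\,w(\mathcal M)$, the second condition holds whenever $\sigma\sqrt p\ge4L\max_iw(\mathcal M_i)$.

**Lemma 3 (Overfitting Calibrates the Scores).** *Assume (5). Under the random start, also assume $\sigma^2p\ge L$. Then, with probability at least $1-e^{-5L}$, every unforced round is calibrated.*

**Theorem 1 (Multi Parameter Regret Bounds).** *Under the assumptions of Lemma 3, Algorithm 1 satisfies*
$$
E\,\mathrm{Reg}(T)\le C\min\Big\{L\sqrt{kpT},\ \ L^{7/2}\sum_{i=1}^k\frac{p}{\sigma\|\theta_i^*\|}\Big\}.
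$$

The first bound holds for all parameters, including zero or coinciding ones.

### 3.1 Examples

A set of $T$ points in $\mathbb B$ has width at most $\sqrt{2\log T}$. The $m$-sparse vectors in $\mathbb B$ have width $O(\sqrt{m\log p})$, and an $m$-dimensional section of $\mathbb B$ has width at most $\sqrt m$. Substituting these values in (5) gives the following.

**Corollary 1.** *The bounds of Theorem 1 hold in each of these cases. In the first three, no forced pulls are needed.*

1. *The adversary is oblivious, and $\sigma^2p\ge CL^2$.*
2. *The adversary adaptively chooses $m$-sparse means, and $\sigma^2p\ge CmL^2$.*
3. *The adversary adaptively chooses means in a fixed $m$-dimensional subspace, and $\sigma^2p\ge CL(m+L)$.*
4. *Each arm has a fixed mean, and $p\ge C_1L^3$. Here $\sigma$ may be arbitrarily small.*

By the third case, recording enough irrelevant features removes the need for a warm start in a low-dimensional problem.

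## 4 Shared Context Regret Analysis

Now all arms see the same context $x^t=\mu^t+g^t$, as in [3]. The means $\mu^1,\dots,\mu^T\in\mathbb B$ are arbitrary but fixed in advance. Let $\Theta=\mathrm{span}\{\theta_1^*,\dots,\theta_k^*\}$, and let $P$ project onto $\Theta^\perp$. Decomposition (2) holds with $P_i=P$ and $v_i^t=v^t:=\mu^t+(I-P)g^t$.

The selection region $K_i^t$ is now defined given $\mathcal F_{t-1}$ alone, and Lemma 2 holds with this definition too. The region is an intersection of $k-1$ half-spaces and may be thin. The term $D_i/2$ in (4) absorbs the resulting errors.

**Lemma 4 (Shared Context Calibration).** *Let $p\ge C_1L^2(k+\sigma^{-2})$. Under either start, with probability at least $1-e^{-5L}$, every unforced round is calibrated.*

**Theorem 2 (Shared Context Regret Bound).** *Let $p\ge C_1L^2(k+\sigma^{-2})$. For all parameters, all sequences of means and either start,*
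$$
E\,\mathrm{Reg}(T)\le CL\sqrt{kpT}.
$$

## 5 Lower Bounds

In this section the perturbations are independent across arms and the noise is $N(0,1)$. We first show that explicit exploration cannot improve on Theorem 1.

**Theorem 3 (Minimax Lower Bound).** *Let $p\ge\log k$ and $r\in(0,1]$, and let all means be zero. For every algorithm there are parameters, all of norm $r$, for which*
$$
E\,\mathrm{Reg}(T)\ge\frac{c}{\sqrt{\log k}}\min\Big\{\sigma rT,\ \frac{kp}{\sigma r}\Big\}.
$$

For $T\ge kp/(\sigma r)^2$, this matches the second bound of Theorem 1 up to logarithms. For $T\ge kp/\sigma^2$, the choice $r=\sqrt{kp/T}/\sigma$ matches the first.

Next we show that a long warm start is needed below the threshold.

**Theorem 4 (Necessity of the Threshold).** *Let $k=2$, $p\ge L$ and $r\in(0,1]$. Let $\mathcal M\subseteq\mathbb B$ be compact, convex and symmetric, with width $w$ and radius $\rho$, and suppose $\sigma\sqrt p\le cw/\sqrt L$. Run Algorithm 1 with the forced start and any $n_0$ such that*
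$$
Cp\le n_0\le\min\Big\{\frac T4,\ \frac{c\,w^2}{\sigma^4r^2L}\Big\}.
$$
*There are parameters of norm $r$ and an adversary with $\mathcal M_1=\mathcal M_2=\mathcal M$ for which*
$$
E\,\mathrm{Reg}(T)\ge c\,T\min\Big\{\rho r,\frac{w}{\sigma\sqrt{n_0}}\Big\}\ge c\,\sigma rT .
$$
*If $\mathcal M$ is a segment, the adversary can be oblivious.*

So for oblivious adversaries in $\mathbb B$, the transition lies between $\sigma^2p=c/L$ and $\sigma^2p=CL^2$. Up to logarithms, this is the boundary between the low and high perturbation regimes of [5].

Finally, consider the estimator of [9], which is constrained least squares after the Puffer transformation $F$. If $Z$ has full column rank, then $\|Fy-FZ\theta\|^2=n\|Z^+y-\theta\|^2$. That estimator is therefore the Euclidean projection of $Z^+y$ onto the constraint set.

**Theorem 5 (A Correct Constraint Destroys Exploration).** *Let $k=2$ and $p\ge CL$. Modify Algorithm 1 by projecting each estimate of arm $i$ onto $\{\theta:\|\theta\|\le\|\theta_i^*\|\}$. Use the forced start with*
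$$
CpL\le n_0\le\min\Big\{\frac T4,\ \frac{c\,p}{\sigma^3\sqrt L}\Big\}.
$$
*There is an instance with fixed means, $\|\theta_1^*\|=1/2$ and $\|\theta_2^*\|=1$, for which*
$$
E\,\mathrm{Reg}(T)\ge c\,T\min\Big\{1,\frac{p}{\sigma^2n_0}\Big\}.
$$

On the same instance, for $p\ge C_1L^3$, the unmodified algorithm of Section 3 has regret $\tilde O(p/\sigma)$.

## 6 Conclusions

Perturbed contexts are known to help the greedy algorithm by making estimation accurate. We have shown that they also convert the remaining estimation error into exploration. The Gaussian width of the adversary's set determines when this suffices, and when it does, greedy is minimax optimal up to logarithms.

The argument needs noisy rewards and the independence supplied by episodes. It does not cover refitting after every pull, or adversaries who see the rewards of running episodes. It also remains open whether an estimator can exploit sparsity or low rank while keeping this source of exploration.

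## A Background and Preliminaries

An event is *likely* if it fails with probability at most $e^{-10L}$. Each of Lemmas 3 and 4 uses Lemma 2 and at most $e^{4L}$ likely events, which gives the stated probability.

Let $\omega$ have independent, centered, unit variance coordinates with bounded sub-Gaussian norm. Fix a vector $a$, a matrix $B$ and a bounded set $\mathcal M$. Each of the following is likely.

- **(F1)** $|\langle a,\omega\rangle|\le C\sqrt L\,\|a\|$. This is Hoeffding's inequality.
- **(F2)** $\big|\|B\omega\|-\|B\|_F\big|\le C\sqrt L\,\|B\|$. See [11, Theorem 6.3.2].
- **(F3)** $\sup_{\mu,\mu'\in\mathcal M}\langle\mu-\mu',B\omega\rangle\le C\|B\|\big(w(\mathcal M)+\sqrt L\,\mathrm{diam}(\mathcal M)\big)$. See [11, Theorems 8.5.5 and 8.6.1].

The lower bounds also use [10, Theorem 5.39], applied to whitened rows.

- **(F4)** Let $Z$ have $n\ge Cp$ independent $N(\mu,\sigma^2I)$ rows, and let $\Sigma=\sigma^2I+\mu\mu^\top$. With probability at least $1-2e^{-cn}$, we have $0.9\,n\Sigma\preceq Z^\top Z\preceq1.1\,n\Sigma$.

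**Deferred noise.** Neither the algorithm nor the adversary uses the rewards of an episode before it is completed. We may therefore draw its noise vector at completion. This vector is independent of everything generated earlier and of *all* perturbations, past and future. We apply (F1)–(F3) to it conditionally on these variables.

## B Results on Gaussian Random Variables

For $p\ge CL$, it is likely that
$$
\|g_i^t\|\le2\sigma\sqrt p\ \text{ for all }i,t,\qquad \Big\|\frac1{|S|}\sum_{t\in S}g_i^t\Big\|\le C\sigma\sqrt L\ \text{ for all }i\text{ and all }S\text{ with }|S|\ge p.\tag{6}
$$
The first claim is Gaussian concentration. For the second, an average over a fixed set of $n$ rounds has norm above $\sigma(\sqrt p+\sqrt{30nL})/\sqrt n$ with probability at most $e^{-15nL}$. There are at most $kT^n\le e^{2nL}$ such averages.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use the bound $\phi(a)/(1-\Phi(a))\le a_++1$.

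The next lemma is a small-ball version of the diversity property in [5], extended from half-spaces to arbitrary sets.

**Lemma 5.** *Let $x\sim N(\mu,\sigma^2I)$, and let $d$ be a recession direction of a measurable set $K$. For every $u$ with $\langle u,d\rangle\ne0$ and every interval $J$,*
$$
\Pr\big(x\in K,\ \langle x,u\rangle\in J\big)\le\frac{9\sqrt L\,|J|\,\|d\|}{\sigma|\langle u,d\rangle|}\Pr(x\in K)+e^{-10L}.
$$

*Proof.* Condition on the component of $x$ orthogonal to $d$. Then $\xi=\langle x-\mu,d\rangle/(\sigma\|d\|)$ is standard normal. Up to a null set, the event $\{x\in K\}$ has the form $\{\xi\ge a\}$ with $a\in[-\infty,\infty]$.

If $a>\sqrt{20L}$, this event has probability at most $e^{-10L}$. Otherwise, the density of $\xi$ given $\xi\ge a$ is at most $a_++1\le9\sqrt L$. The event $\langle x,u\rangle\in J$ confines $\xi$ to an interval of length $|J|\|d\|/(\sigma|\langle u,d\rangle|)$. Averaging over the conditioning gives the claim. ∎

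**Lemma 6.** *Let $\xi_1,\dots,\xi_k$ be independent standard normals, and let $F(\rho)=E\max_i\rho_i\xi_i$. For $\rho\in[0,1]^k$ we have $F(\rho)\le F(\mathbf 1)$. If at most $k/4$ coordinates of $\rho$ exceed $1/2$, then $F(\rho)\le F(\mathbf 1)-c/\sqrt{\log k}$.*

*Proof.* The function $F$ is convex and even in each coordinate. It is therefore nondecreasing in each coordinate on $[0,1]^k$, which proves the first claim.

Let $M_j$ be the expected maximum of $j$ independent standard normals. Let $S=\{i:\rho_i>1/2\}$ and $m=\lfloor k/2\rfloor$. By Jensen's inequality, $F(\mathbf 1_S)\le M_{|S|+1}\le M_m$. Since $\rho\le(\mathbf 1+\mathbf 1_S)/2$, we get $F(\rho)\le(M_k+M_m)/2$.

Now $M_k-M_m\ge M_{2m}-M_m=\frac12E|X-X'|$, where $X$ and $X'$ are independent maxima of $m$ standard normals. Their density $m\phi(x)\Phi(x)^{m-1}$ is at most $\min\{x_++1,\ m\phi(x)\}\le1+\sqrt{2\log m}$. Hence $E|X-X'|\ge c/\sqrt{\log k}$. ∎

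## C Proofs for the Multi Parameter Setting

**Proof of Lemma 1.** Let $q=1-\Phi(\beta)$. Choose $\tau\le C_\beta\sqrt L$ so that $\mathcal E=\{\max_i|\xi_i|\le\tau\}$ fails with probability at most $\min\{e^{-10L},q/2\}$. Put
$$
u_i=(\beta+\tau)s_i,\qquad \lambda=10(\beta+\tau),\qquad \psi_i=10u_i\mathbf 1\{\gamma_i\le10u_i\}.
$$
Let $S_i$ be the score of arm $i$, and let $i^*$ be a best arm. On $\mathcal E$,
$$
-\tfrac32D_i-u_i\le S_i-R_{i^*}\le-\tfrac12D_i+u_i .\tag{7}
$$

Call $i$ a *contender* if $D_i\le2u_i$. The arm $i^*$ is one. Let $j$ be a contender with the smallest $u_j$, and note that $j$ is not random. Let $\gamma$ be the difference between the two largest rewards, so that $\gamma_i=\max\{D_i,\gamma\}$. Every contender $i$ then satisfies
$$
\psi_i=10u_i\mathbf 1\{\gamma\le10u_i\}\ge\psi_j .
$$

On $\mathcal E$, the inequality $S_a\ge S_j$ and (7) give $D_a\le2u_a+8u_j\le10\max\{u_a,u_j\}$. Suppose $D_a>0$, so that $\gamma\le D_a=\gamma_a$. If $D_a\le10u_a$, then $D_a\le\psi_a$. Otherwise $\gamma\le D_a\le10u_j$, and $D_a\le\psi_j$. Thus $D_a\le\psi_a+\psi_j$ on $\mathcal E$.

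On $\mathcal E\cap\{\xi_{i^*}\ge\beta\}$ we have $S_a\ge S_{i^*}\ge R_{i^*}$, so $a$ is a contender by (7). This event has probability at least $q/2$. Hence $\psi_j\le(2/q)E\psi_a$, and the lemma follows. ∎

**Proof of Lemma 2.** The proof applies to both separate and shared contexts.

*1. One direction.* Fix an arm $i$, one of its episodes with length $n$, a unit vector $u$ and a level $\eta>0$. Let $A_t$ indicate that round $t$ adds a row to this episode and that $\sup_{v\in\mathcal C_i^t}\langle u,v\rangle>\eta$. When this inequality holds, $K_i^t$ has a recession direction $d\in\mathbb B$ with $|\langle u,d\rangle|\ge\eta/2$.

Put $h=\sigma\eta/(108\sqrt L)$ and $B_t=A_t\mathbf 1\{|\langle x_i^t,u\rangle|\le h\}$. Apply Lemma 5 conditionally on the variables that define $K_i^t$. This gives
$$
E[B_t\mid\mathcal F_{t-1}]\le\tfrac13E[A_t\mid\mathcal F_{t-1}]+1/T .
$$
Since $4^{B_t}2^{-A_t}=1-\frac12A_t+\frac32B_t$, we obtain
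$$
E\prod_{t\le T}4^{B_t}2^{-A_t}\le\Big(1+\frac3{2T}\Big)^T\le5 .
$$
By Markov's inequality,
$$
\Pr\Big(\sum_tA_t=n,\ \sum_tB_t\ge3n/4\Big)\le5\cdot2^{-n/2}.
$$

*2. All directions.* Take a union bound over all arms and episodes, all powers of two $\eta\in[e^{-L}/2,2]$, and all $u$ in an $\varepsilon$-net of the sphere with $\varepsilon=e^{-CL}$. There are at most $e^{C'pL}$ choices, and $n\ge C_0pL$. For $C_0$ large, it is likely that none of these events occurs. Assume this and (6).

Consider a completed episode with $\mathcal C\supseteq e^{-L}\mathbb B$, and let $N(u)=\sup_{v\in\mathcal C}\langle u,v\rangle$. This function is 2-Lipschitz, with values in $[e^{-L},2]$ on the sphere. For a net point $u$, choose $\eta\in[N(u)/2,N(u))$. All $n$ rows have $A_t=1$, so at least $n/4$ rows $z$ satisfy $|\langle z,u\rangle|>h$. Thus
$$
\|Zu\|\ge c\,\sigma\sqrt{n/L}\;N(u).
$$
By (6), $\|Z\|\le3\sqrt{np}$. With the constant in $\varepsilon$ large enough, the inequality therefore extends to all unit $u$, with $c/2$ in place of $c$. Hence $Z$ has full column rank, and for $v\in\mathcal C$,
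$$
\|(Z^+)^\top v\|=\sup_{u\ne0}\frac{\langle u,v\rangle}{\|Zu\|}\le\Lambda_n .\qquad∎
$$

The next lemma shows that least squares must overfit.

**Lemma 7.** *Let $p\ge CL^2$, and let $P$ be an orthogonal projection of rank at least $p/2$. Let $Z\in\mathbb R^{n\times p}$ be fixed and of full column rank. Suppose $\|PZ^+\|\le3\Lambda_n$, and $\|Pz\|\le3\sigma\sqrt p$ for every row $z$. Then it is likely that*
$$
c\sqrt{p/n}\le\sigma\|PZ^+\omega\|\le C\sqrt{pL/n}.
$$

*Proof.* Let $(f_j)$ be an orthonormal basis of the range of $P$. Two applications of the Cauchy–Schwarz inequality give
$$
\|PZ^+\|_F^2=\sum_jf_j^\top(Z^\top Z)^{-1}f_j\ge\sum_j\frac1{\|Zf_j\|^2}\ge\frac{(p/2)^2}{\|ZP\|_F^2}\ge\frac{p}{36\sigma^2n}.
$$
Also $\|PZ^+\|_F\le3\sqrt p\,\Lambda_n$. By (F2), $\|PZ^+\omega\|$ is within $CL/(\sigma\sqrt n)$ of $\|PZ^+\|_F$. For $p\ge CL^2$ this deviation is at most $\frac12\|PZ^+\|_F$. ∎

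**Proof of Lemma 3.** Work on the events of Lemma 2 and (6). Since $I-P_i$ has rank at most two, we may also assume $\|(I-P_i)g_i^t\|\le C\sigma\sqrt L$ for all $i$ and $t$.

*1. Size of the noise.* Consider a completed episode of arm $i$ with $n$ rows. Each of its selection regions is a half-space or the whole space. So for every $v\in\mathbb B$, one of $\pm v$ is a recession direction, and $\mathcal C\supseteq\mathbb B$. Lemma 2 gives $\|Z^+\|\le\Lambda_n$, and the new estimate has error $\Delta=Z^+\omega$.

Since $P_i\mu_i^0=0$, every row satisfies $\|P_iz\|\le\mathrm{diam}(\mathcal M_i)+2\sigma\sqrt p\le3\sigma\sqrt p$. Since $P_i\theta_i^*=0$, we have $P_i\hat\theta_i=P_iZ^+\omega$. Lemma 7 now gives (3).

*2. Size of the bias.* Write the average row of $Z$ as $\bar z=\bar\mu+\bar g$. Here $\bar\mu\in\mathrm{conv}(\mathcal M_i)$, and $\|\bar g\|\le C\sigma\sqrt L$ by (6). For any $\mu\in\mathcal M_i$ and any $t$,
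$$
\mu+(I-P_i)g_i^t=(\mu-\bar\mu)+\bar z+\big((I-P_i)g_i^t-\bar g\big).
$$
We bound the inner product of each term with $\Delta$.

- By (F3), the first is at most $C\Lambda_n\big(w(\mathcal M_i)+\sqrt L\,\mathrm{diam}(\mathcal M_i)\big)$ in absolute value, uniformly in $\mu$.
- The second equals $\frac1n\langle ZZ^+\mathbf 1,\omega\rangle$. Since $ZZ^+$ is a projection, (F1) bounds it by $C\sqrt{L/n}$.
- By (F1), the third is at most $C\sigma L\Lambda_n$.

So in every round that uses this estimate,
$$
|b_i|\le\frac C{\sqrt n}\Big(\frac{\sqrt L\,w(\mathcal M_i)+L\,\mathrm{diam}(\mathcal M_i)}{\sigma}+L^{3/2}\Big)\le C\sqrt{p/n}\le\beta s_i ,
$$
by (5) and (3).

*3. Random start.* Write $\hat\theta_i=\zeta/(\sigma\sqrt p)$ with $\zeta\sim N(0,I)$. By (F2), $s_i\in[1/2,2]$, which gives (3) for size $n_0$. Split $v_i^t$ into $\mu_i^t-\mu_i^0$, $\mu_i^0$ and $(I-P_i)g_i^t$. Then (F1) and (F3) give
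$$
|\langle v_i^t,\hat\theta_i\rangle|\le\frac{C\big(w(\mathcal M_i)+\sqrt L\,\mathrm{diam}(\mathcal M_i)+\sqrt L+\sigma L\big)}{\sigma\sqrt p}\le C .
$$
Also $|R_i|\le1+C\sigma\sqrt L\le C$. Hence $|b_i|\le\beta s_i$ for a suitable constant $\beta$. ∎

**Proof of Theorem 1.** In every round, $E\max_iD_i^2\le C(1+\sigma^2\log k)\le C$. The forced rounds therefore cost at most $C\min\{T,kn_0\}$, which is within both claimed bounds. By Lemma 3 and the Cauchy–Schwarz inequality, the uncalibrated rounds cost at most $CTe^{-5L/2}\le C$.

Whether round $t$ is calibrated is determined by $\mathcal F_{t-1}$ and $(v_i^t)_i$. Condition on these variables and apply Lemma 1. By (3), $\lambda s_i\le\epsilon_i^t:=CL\sqrt{p/n_i}$, and $\epsilon_i^t$ is $\mathcal F_{t-1}$-measurable. The calibrated rounds thus cost at most
$$
C+C\sum_t\sum_iE\big[\epsilon_i^t\,\mathbf 1\{i^t=i,\ \gamma_i\le\epsilon_i^t\}\big],\tag{8}
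$$
where $t$ ranges over the unforced rounds.

An estimate of size $n$ is replaced no later than the arm's $4n$-th pull. So the $m$-th pull of an arm, if unforced, uses an estimate of size at least $m/4$. Let $T_i$ be the number of pulls of arm $i$. Dropping the condition on $\gamma_i$ bounds the double sum in (8) by
$$
CL\,E\sum_i\sum_{m\le T_i}\sqrt{p/m}\le CL\sqrt{kpT}.
$$

For the second bound, assume all $\theta_i^*\neq0$. Condition on $\mathcal F_{t-1}$ and the contexts of the arms other than $i$. One of $\pm\theta_i^*$ is a recession direction of $K_i^t$. The event $\gamma_i\le\epsilon_i^t$ confines $\langle x_i^t,\theta_i^*\rangle$ to an interval of length $2\epsilon_i^t$. By Lemma 5,
$$
\Pr(i^t=i,\ \gamma_i\le\epsilon_i^t\mid\mathcal F_{t-1})\le\frac{18\sqrt L\,\epsilon_i^t}{\sigma\|\theta_i^*\|}\Pr(i^t=i\mid\mathcal F_{t-1})+e^{-10L}.
$$
Hence (8) is at most
$$
C+C\sum_i\frac{L^{5/2}p}{\sigma\|\theta_i^*\|}\sum_{m\le T}\frac1m\le CL^{7/2}\sum_i\frac p{\sigma\|\theta_i^*\|}.\qquad∎
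$$

## D Proofs for the Shared Context Setting

**Proof of Lemma 4.** Let $\mathcal V$ consist of $v^1,\dots,v^T$ and a fixed orthonormal basis of $\Theta$. Because the means are fixed in advance, $\mathcal V$ depends only on the perturbations. Work on the events of Lemma 2 and (6), and on the likely events
$$
\|v\|\le C(1+\sigma\sqrt k),\qquad|\langle v,\theta_i^*\rangle|\le C\qquad(v\in\mathcal V,\ i\le k).
$$
Write $D_i(v)=\max_j\langle v,\theta_j^*\rangle-\langle v,\theta_i^*\rangle$.

List the estimates of all arms in order of creation. There are at most $m=\lceil CkL\rceil$ of them. For an estimate $\hat\theta$, put $s=\sigma\|P\hat\theta\|$ and $q=P\hat\theta/\|P\hat\theta\|$, with $q=0$ if $s=0$. We prove by induction on $\ell$ that the first $\ell$ estimates have three properties.

- **(I1)** An estimate of size $n$ has $c\sqrt{p/n}\le s\le C\sqrt{pL/n}$.
- **(I2)** An estimate of arm $i$ has $|\langle v,\hat\theta-\theta_i^*\rangle|\le\beta s+D_i(v)/2$ for all $v\in\mathcal V$.
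- **(I3)** The Gram matrix of their directions $q$ has all eigenvalues in $[1/2,3/2]$.

Properties (I1) and (I2) imply the lemma.

*1. Random initial estimates.* By (F2), $s\in[1/2,2]$. By (F1), $|\langle v,\hat\theta\rangle|\le C\sqrt L\|v\|/(\sigma\sqrt p)\le1$ for $v\in\mathcal V$. So (I1) and (I2) hold with a constant $\beta\ge1$, which we now fix. The constant $C_1$ is chosen afterwards.

*2. Recession directions.* Suppose the $\ell$-th estimate comes from an episode of arm $i$ with $n$ rows, and the earlier estimates satisfy (I1)–(I3). Consider an unforced round of this episode, with current estimates $\hat\theta_1,\dots,\hat\theta_k$. Any $d$ with $\langle d,\hat\theta_i\rangle\ge\langle d,\hat\theta_j\rangle$ for all $j$ is a recession direction of $K_i^t$.

Given $v\in\mathbb R^p$ and $h\in\mathbb R$, put
$$
\alpha_i=(h-\langle v,\hat\theta_i\rangle)_+,\qquad\alpha_j=-(\langle v,\hat\theta_j\rangle-h)_+\quad(j\ne i).
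$$
For $d\in\Theta^\perp$ we have $\langle d,\hat\theta_j\rangle=(s_j/\sigma)\langle d,q_j\rangle$. So by (I3) there is $d\in\Theta^\perp$ with
$$
\langle d,\hat\theta_j\rangle=\alpha_j\ \text{ for all }j,\qquad\|d\|^2\le2\sigma^2\sum_j\alpha_j^2/s_j^2 .
$$
The vector $d$ is a recession direction because $\alpha_i\ge0\ge\alpha_j$ for $j\ne i$. So is $v+d$, because $\langle v+d,\hat\theta_i\rangle\ge h\ge\langle v+d,\hat\theta_j\rangle$ for $j\ne i$. Therefore
$$
v\in(\|v\|+\|d\|)\,\mathcal C_i^t .
$$

We use this in two ways. For $v\in\Theta^\perp$, take $h=0$. Then $\|d\|^2\le2\sum_j\langle v,q_j\rangle^2\le3\|v\|^2$.

For $v\in\mathcal V$, take $h=\max_j\langle v,\theta_j^*\rangle$. By (I2), $|\alpha_j|\le\beta s_j$ for $j\ne i$, and $\alpha_i\le\beta s_i+\frac32D_i(v)$. The current estimate of arm $i$ has size at most $n$, so $s_i\ge c\sqrt{p/n}$. Thus $\|d\|\le C\sigma\big(\sqrt k+D_i(v)\sqrt{n/p}\big)$.

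These bounds do not depend on the round. In a forced round, $\mathcal C_i^t=2\mathbb B$. We conclude that
$$
\mathbb B\cap\Theta^\perp\subseteq3\,\mathcal C,\qquad v\in C\Big(1+\sigma\sqrt k+\sigma D_i(v)\sqrt{n/p}\Big)\,\mathcal C\quad(v\in\mathcal V).\tag{9}
$$

*3. Properties (I1) and (I2).* Apply (9) to the basis of $\Theta$, for which $D_i(v)\le2$. Since $\mathcal C$ is convex and symmetric, $\mathbb B\subseteq Ck\sqrt T\,\mathcal C\subseteq e^L\mathcal C$. So Lemma 2 applies, and the first part of (9) gives $\|PZ^+\|\le3\Lambda_n$. Every row has norm at most $1+2\sigma\sqrt p\le3\sigma\sqrt p$. Lemma 7 yields (I1) for the new estimate.

The second part of (9), Lemma 2 and (F1) give, for all $v\in\mathcal V$,
$$
|\langle v,Z^+\omega\rangle|\le CL\Big(\frac{\sigma^{-1}+\sqrt k}{\sqrt n}+\frac{D_i(v)}{\sqrt p}\Big)\le s+\frac{D_i(v)}2 .
$$
The last step uses (I1) and $p\ge C_1L^2(k+\sigma^{-2})$. This proves (I2).

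*4. Property (I3).* In this step, superscripts index estimates by order of creation. Define a strictly lower triangular $m\times m$ matrix by
$$
\Gamma_{\ell j}=\sigma\sqrt{n^{(\ell)}/p}\ \langle P\hat\theta^{(\ell)},q^{(j)}\rangle\qquad(j<\ell).
$$
Replace row $\ell$ by zero unless all of the following hold:

- the $\ell$-th estimate exists;
- the earlier directions satisfy (I3);
- the estimate is a random initial one, or its design has full column rank and $\|PZ^+\|\le3\Lambda_{n^{(\ell)}}$.

These conditions are decided before the estimate's noise vector is drawn. When they hold, $P\hat\theta^{(\ell)}=B\omega$ for a fresh vector $\omega$ and a matrix with $\|B\|\le C\Lambda_{n^{(\ell)}}$. For an initial estimate, $B=P/(\sigma\sqrt p)$.

Fix unit vectors $a,a'\in\mathbb R^m$. Given the past, $\sum_j\Gamma_{\ell j}a'_j$ is centered with sub-Gaussian norm at most $C\sqrt{L/p}$, because $\|\sum_{j<\ell}a_j'q^{(j)}\|^2\le3/2$. Iterating the bound on conditional moment generating functions shows that $a^\top\Gamma a'$ has sub-Gaussian norm at most $C\sqrt{L/p}$. A union bound over two $1/4$-nets shows that it is likely that
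$$
\|\Gamma\|\le C\sqrt{L(m+L)/p}\le CL\sqrt{k/p}.
$$

Work on this event. By the induction hypothesis and step 3, none of the first $\ell$ rows was replaced. The strictly lower triangular part of the Gram matrix is obtained from the leading $\ell\times\ell$ block of $\Gamma$ by multiplying row $j$ by $\sqrt{p/n^{(j)}}/s^{(j)}$. By (I1), these factors are at most $1/c$. So this triangular part has norm at most $1/4$ when $C_1$ is large. This proves (I3) and completes the induction. ∎

**Proof of Theorem 2.** Given $\mathcal F_{t-1}$ and $v^t$, each $\xi_i$ in (2) is standard normal, and Lemma 1 allows any dependence among them. The proof of the first bound of Theorem 1 therefore applies, with Lemma 4 in place of Lemma 3. ∎

## E Proofs for the Lower Bounds

**Proof of Theorem 3.** We use Assouad's method. Draw all coordinates $\theta^*_{ij}$ independently and uniformly from $\{\pm a\}$, where $a=r/\sqrt p$. Let $H$ be the history before round $t$, including the algorithm's randomness. Put $m_i=E[\theta_i^*\mid H]$ and $\rho_i=\|m_i\|/r\le1$.

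The new contexts are independent of $H$ and the parameters. With $F$ as in Lemma 6, the best arm has expected reward $\sigma rF(\mathbf 1)$, and the algorithm's expected reward is at most $\sigma r\,EF(\rho)$.

Let $Q_{ij}^\pm$ be the law of $H$ given $\theta^*_{ij}=\pm a$. Then
$$
E(m_{ij}/a)^2\le E|m_{ij}/a|=\mathrm{TV}(Q_{ij}^+,Q_{ij}^-).
$$
Apply Pinsker's inequality in both directions, followed by convexity of relative entropy and the chain rule. This gives
$$
\mathrm{TV}(Q_{ij}^+,Q_{ij}^-)^2\le a^2\,E\sum_{\tau<t}\mathbf 1\{i^\tau=i\}(g_{ij}^\tau)^2 .
$$
Since $p\ge\log k$, we have $E\max_i\|g_i^\tau\|^2\le C\sigma^2p$. Averaging over $i$ and $j$ yields
$$
E\,\frac1k\sum_i\rho_i^2\le\Big(\frac{C\sigma^2r^2(t-1)}{kp}\Big)^{1/2}.
$$
The right side is at most $1/32$ when $t-1\le c\,kp/(\sigma r)^2$. By Markov's inequality, with probability at least $1/2$ at most $k/4$ of the $\rho_i$ then exceed $1/2$. By Lemma 6, each such round has expected regret at least $c\sigma r/\sqrt{\log k}$. There are at least $\min\{T,c\,kp/(\sigma r)^2\}$ such rounds. ∎

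**Proof of Theorem 4.** As in the lower bounds of [5], we trap the algorithm with an underestimated arm. Let $u$ be a unit vector with $\rho u\in\mathcal M$, and note that $\sqrt{2/\pi}\,\rho\le w\le\rho\sqrt p$. Set
$$
\theta_1^*=\theta_2^*=ru,\qquad h=\frac w{\sigma\sqrt{n_0}},\qquad\delta=\min\Big\{\frac\rho2,\frac h{32r}\Big\}.
$$
The means are zero during the forced start. Let $\Delta_1$ be the resulting error of arm 1, and let $v\in\mathcal M$ minimize $\langle v,\Delta_1\rangle$. In all later rounds the adversary plays
$$
\mu_1=v/2,\qquad\mu_2=\big(\langle v,u\rangle/2-\delta\big)u .
$$
Both lie in $\mathcal M$, and the mean reward of arm 1 is larger by $\delta r$.

*1. Arm 1 is underestimated.* Condition on its design, on the event in (F4). Then $\Delta_1$ is centered Gaussian with covariance at least $I/(4\sigma^2n_0)$. So $X=\sup_{\mu\in\mathcal M}|\langle\mu,\Delta_1\rangle|$ has $EX\ge h/2$. The Gaussian Poincaré inequality gives
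$$
\mathrm{Var}\,X\le\sup_{\mu\in\mathcal M}\mathrm{Var}\langle\mu,\Delta_1\rangle\le\tfrac\pi2(EX)^2 .
$$
By the Paley–Zygmund inequality, $\langle v,\Delta_1\rangle=-X\le-h/4$ with probability at least $c$. If $\mathcal M$ is a segment, the fixed choice $v=\rho u$ achieves this with half that probability, by symmetry.

*2. Arm 2 stays accurate.* Consider an auxiliary run that pulls arm 2 in every round after the forced start. Condition on the data of arm 1 and on all contexts, on the events in (F4). The successive errors $\Delta_2^{(0)},\Delta_2^{(1)},\dots$ are independent centered Gaussians, with covariances at most $4I/(\sigma^22^jn_0)$. Hence $\rho|\langle u,\Delta_2^{(j)}\rangle|\le h/32$ holds for all $j$ with probability at least
$$
\prod_{j\ge0}\Pr\big(|\xi|\le2^{j/2}/81\big)>0,\qquad\xi\sim N(0,1).
$$
The events of steps 1 and 2 thus hold together with probability at least an absolute constant $c_2$.

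*3. The perturbations do not help.* With large enough constants, the following hold in the auxiliary run except with probability $c_2/2$.

- Every error has norm at most $C\sqrt p/(\sigma\sqrt{n_0})$. This uses $p\ge L$.
- In every unforced round, $|\langle g_i^t,\hat\theta_i\rangle|\le C\sigma\sqrt L\,\|\hat\theta_i\|$ for both arms.
- At least a third of the unforced rounds have $\langle g_1^t-g_2^t,u\rangle\ge0$.

By the hypotheses on $n_0$ and $\sigma\sqrt p$, the first two items give
$$
|\langle g_i^t,\hat\theta_i\rangle|\le C\sigma r\sqrt L+C\sqrt{pL/n_0}\le h/64 .
$$
Measured from $r\langle v,u\rangle/2$, the score of arm 1 is then at most $-h/8+h/64=-7h/64$. The score of arm 2 is at least $-h/32-h/32-h/64=-5h/64$.

So with probability at least $c_2/2$, the true run equals the auxiliary run and has regret at least $\delta rT/6$. Finally, the hypotheses give $\rho\ge w/\sqrt p\ge\sigma$ and $h\ge\sigma r$. ∎

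**Proof of Theorem 5.** Put $\alpha=p/(\sigma^2n_0)$ and $m=\min\{\alpha,1\}$. For a unit vector $u$, let
$$
\theta_1^*=u/2,\quad\mu_1=u,\qquad\theta_2^*=u,\quad\mu_2=\tfrac12(1-m/20)\,u .
$$
The mean reward of arm 1 is larger by $m/40$. Again consider the auxiliary run that pulls only arm 2 after the forced start. Let $P$ project onto $u^\perp$.

By (F4), (F1) and (F2), with probability at least $0.9$ every unprojected error from an episode of length $n$ satisfies
$$
|\langle u,\Delta\rangle|\le C\sqrt{L/n_0},\qquad\frac{0.8\,p}{\sigma^2n}\le\|P\Delta\|^2\le\frac{1.25\,p}{\sigma^2n}.
$$
The first bound is at most $m/100$. For $\alpha\ge1$ this follows from $n_0\ge CpL$. For $\alpha<1$ it follows from $\sqrt{L/n_0}\le\sigma\sqrt L\le c\alpha$.

Projection onto a centered ball preserves directions. The squared tangent of the angle between $\hat\theta_1$ and $u$ is therefore at least $0.8\alpha/0.51^2\ge3\alpha$. Since $\|\hat\theta_1\|\le1/2$,
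$$
\langle\mu_1,\hat\theta_1\rangle\le A:=\tfrac12(1+3\alpha)^{-1/2}.
$$
Every estimate of arm 2 has squared tangent at most $1.5\alpha$ and norm at least $1-m/100$. Also $\sqrt{(1+3\alpha)/(1+1.5\alpha)}\ge\sqrt{1+0.6m}\ge1+m/4$. Hence
$$
\langle\mu_2,\hat\theta_2\rangle\ge\tfrac12(1-0.06m)(1+1.5\alpha)^{-1/2}\ge A(1+m/6).
$$

The difference $Am/6$ exceeds any prescribed multiple of $\sigma\sqrt L$, once the constants in the hypotheses are chosen suitably. Indeed, for $\alpha<1$ it is at least $\alpha/24$, and for $\alpha\ge1$ it is at least $\sigma\sqrt{n_0/p}/24$.

All estimates have norm at most one. So with probability at least $0.9$, no perturbation changes a score by more than $C\sigma\sqrt L$. With probability at least $0.9$, at least a third of the unforced rounds have $\langle g_1^t,\theta_1^*\rangle\ge\langle g_2^t,\theta_2^*\rangle$. On these three events the true run equals the auxiliary run, and its regret is at least $mT/240$. ∎
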